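\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\los}{loss}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Average Price of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine exactly how much objective value can be lost on average, over all
compact feasible regions, when an inaccurate linear objective is replaced by
its robust counterpart or distorted by any other Lipschitz penalty. For Gaussian
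objectives the answer does not depend on the dimension, and only subsets of a
line attain it. We also find the best constant for other symmetric
distributions of the coefficients, and show that the Gaussian is the most robust.
\end{abstract}

\section{Introduction}

Gancarova and Todd \cite{GT} showed that a decision maker who ignores a random
error of angle $\alpha$ in a random linear objective has an expected loss equal to
$(1-\cos\alpha)/2$ times the expected range, whatever the compact feasible region.
We ask what happens to a decision maker who does \emph{not} ignore the error. She
protects herself by maximizing a robust counterpart, which is a nonlinear and
systematically biased version of the nominal objective. Is there still a law
that holds for every feasible region?

Here is a model case. Let the feasible region be the segment from $0$ to the
coordinate vector $e_1$ in $\R^n$, let the nominal objective $v$ be a standard
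Gaussian vector, and let the uncertainty set be the ball of radius $t$ around $v$.
The robust counterpart maximizes $v^Tx-t\|x\|$, so it chooses $e_1$ when
$v_1>t$ rather than when $v_1>0$. The expected nominal value drops from
$1/\sqrt{2\pi}$ to $\exp(-t^2/2)/\sqrt{2\pi}$.

Our main result is that nothing is worse than this. For every compact region,
convex or not, and every $t$-Lipschitz penalty, at least the fraction $\exp(-t^2/2)$
of the expected optimal value survives. In the Gaussian model of \cite{GT}, the loss
in the true objective therefore satisfies
\[
\frac{1-\cos\alpha}{2}\;\le\;\frac{E\,\los}{E\,\ran}\;\le\;
\frac{1-\exp(-t^2/2)\cos\alpha}{2}.
\]
In their spherical model the factor becomes $(1-t^2)^{(n-1)/2}$. These bounds are
attained for every $n$, $\alpha$ and $t$. The proof rests on the observation that
the optimal value, with $v$ as space and $t$ as time, is a supersolution of the
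wave equation.

The price of robustness was named by Bertsimas and Sim \cite{BS}; see
\cite{BTN,W} for bounds on it for a fixed instance. Quadratic behavior as the
perturbation tends to zero is known in several settings. Gotoh, Kim and Lim
\cite{GKL} find it for smooth distributionally robust problems, and
Ziliaskopoulos, Vinel and Smith \cite{ZVS} compute the leading term for perturbed
random linear objectives over a fixed polytope. The closest model to ours is that of
Friedlander, Kubal, Plan and Scott \cite{FKPS}, who bound the probability that a
convex penalty changes the solution of a linear program with Gaussian costs.
Friedlander \cite{F} sharpens this for quadratic penalties on 0/1 polytopes, and
Block et al.\ \cite{BDGR} control the stability of the optimizer of a
Gaussian process by its expected supremum. What we add is the exact worst-case
expected loss, for perturbations of any size, over all regions and penalties at once.

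Section 2 gives the definitions and a deterministic bound. Section 3 proves the main
result, identifies the cases of equality, and obtains sharp limits on what protection
can achieve. Section 4 treats non-Gaussian coefficients, and Section 5 contains
some remarks and two applications.

\section{Definitions and a Worst-Case Bound}

Let $n\ge2$, and let $C\subset\R^n$ be compact with at least two points. Norms are
Euclidean and $B^n$ is the unit ball. As in \cite{GT}, $\max(v)$ denotes the maximum
of $v^Tx$ over $C$, and $\ran(v):=\max(v)+\max(-v)$.

\begin{definition}
A \emph{penalty} is a function $\phi:C\to\R$ with $|\phi(x)-\phi(y)|\le\|x-y\|$
for all $x,y\in C$. Given a penalty, $v\in\R^n$ and $t\in\R$, let
\[
H(v,t):=\max\{v^Tx-t\phi(x):x\in C\},
\]
and let $S(v,t)$ be the set of maximizers.
\end{definition}

Robust counterparts have this form. If $U\subset B^n$ is compact and nonempty and
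$t\ge0$, the worst value of $x$ over objectives in $v+tU$ is $v^Tx-t\phi(x)$, where
$\phi(x):=\max\{-d^Tx:d\in U\}$ is a penalty. The choice $U=B^n$ gives
$\phi(x)=\|x\|$. However, a penalty need not be convex, and $t\phi$ can equally
well be a nonlinear modeling error of which the decision maker is unaware.

\begin{definition}
For a true objective $w$, a nominal objective $v$, and $t\ge0$, let
\begin{align*}
\los_t(v,w)&:=\max(w)-\min\{w^Tx:x\in S(v,t)\},\\
\price_t(v)&:=\los_t(v,v),\\
\gain_t(v)&:=H(v,t)-\min\{v^Tx-t\phi(x):x\in S(v,0)\}.
\end{align*}
\end{definition}

Thus $\los_0$ is the loss of \cite{GT}. The price is the nominal value given up by the
robust solution. The gain is the amount by which its guarantee exceeds that of the
nominal solution. By the \emph{model case} we always mean the segment from $0$ to
$e_1$ with $\phi(x)=\|x\|$.

\begin{proposition}\label{worst}
If $C$ has diameter $D$, then $\price_t(v)+\gain_t(v)\le tD$. Each of the two terms
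can equal $tD$.
\end{proposition}

\begin{proof}
Let $x\in S(v,t)$ and $y\in S(v,0)$ attain the minima in the definitions of the price
and the gain. Their sum is then $t(\phi(y)-\phi(x))\le tD$. In the model case, the
price is $t$ when $v_1=t$, and the gain is $t$ when $v_1=0$.
\end{proof}

In the worst case, then, both quantities are of first order in $t$. In the example
with $v_1=t$, the price is the entire range, however small $t$ is.

\section{Probabilistic Analysis}

We use the two distributions of \cite{GT}, with $0\le\alpha<\pi/2$.

\begin{definition}
In Distribution 1, $w$ and $u$ are independent standard Gaussian vectors. In
Distribution 2, $w$ is uniform on the unit sphere and, given $w$, $u$ is uniform among
the unit vectors orthogonal to $w$. In both, $v:=w\cos\alpha+u\sin\alpha$. We write
$E_i$ for expectation under Distribution $i$, and set
\[
T_1:=\R,\quad g_1(t):=\exp(-t^2/2),\qquad
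T_2:=(-1,1),\quad g_2(t):=(1-t^2)^{(n-1)/2}.
\]
\end{definition}

In both cases $(v,w)$ and $(w,v)$ have the same distribution
\cite[Proposition 2]{GT}. Since $E_i(v\mid w)=w\cos\alpha$ and $w$ is symmetric,
\begin{equation}\label{basic}
E_i(w\mid v)=v\cos\alpha,\qquad E_i\ran(w)=E_i\ran(v)=2W_i,
\end{equation}
where $W_i:=E_i\max(v)>0$. Our analysis concerns the convex function
\[
h_i(t):=E_iH(v,t),\qquad t\in\R.
\]
We first dispose of ties.

\begin{lemma}\label{ties}
For each $t\in T_i$, the set $S(v,t)$ is almost surely a single point $x(v,t)$.
The function $h_i$ is continuously differentiable on $T_i$, with
$h_i'(t)=-E_i\phi(x(v,t))$, and
\[
m_i(t):=E_i\,v^Tx(v,t)=h_i(t)-th_i'(t).
\]
\end{lemma}

\begin{proof}
Every point of $S(v,t)$ is a subgradient at $v$ of the finite convex function
$H(\cdot,t)$. This function is differentiable almost everywhere, which gives
uniqueness for $i=1$. Its restriction to the unit sphere is Lipschitz, and hence
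differentiable at almost every point $v$ of the sphere. At such a point, any two
$x,y\in S(v,t)$ have the same component orthogonal to $v$. Therefore
\[
\|x-y\|=|v^T(x-y)|=|t|\,|\phi(x)-\phi(y)|\le|t|\,\|x-y\|,
\]
and $x=y$ if $|t|<1$. This gives uniqueness for $i=2$.

Now $H$ is the support function of the compact set $\{(x;-\phi(x)):x\in C\}$. So it is
differentiable wherever $S(v,t)$ is a single point $x$, with gradient $(x;-\phi(x))$.
Dominated convergence gives the formula for $h_i'$, and that for $m_i$ follows.
Finally, a differentiable convex function is continuously differentiable.
\end{proof}

The next lemma contains the wave inequality. We state it for soft-max approximations,
a device familiar from Gaussian comparison arguments; see, e.g., \cite{Ch}. The symbols
$\nabla$ and $\Delta$ denote the gradient and Laplacian in $v$ alone.

\begin{lemma}\label{wave}
There are smooth convex functions $H_k$, each with bounded second derivatives,
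that converge to $H$ locally uniformly and satisfy
\[
D_k:=\Delta H_k-\partial_t^2H_k\ge0 .
\]
Moreover, $\nabla H_k$ lies in the convex hull of $C$, $|\partial_tH_k|\le\max_C|\phi|$,
and $(\nabla H_k;\partial_tH_k)\to(x;-\phi(x))$ at each point where $S(v,t)=\{x\}$.
\end{lemma}

\begin{proof}
Let $C_k\subset C$ be a finite set within distance $1/k$ of every point of $C$. Let
$\beta:=k\log(1+|C_k|)$ and
\[
H_k(v,t):=\frac1\beta\log\sum_{x\in C_k}\exp\bigl(\beta(v^Tx-t\phi(x))\bigr).
\]
Then $|H_k-H|\le(1+\|v\|+|t|)/k$. For fixed $(v,t)$, let $X$ and $X'$ be independent
random points of $C_k$, with probabilities proportional to the terms of this sum, and
write $\langle\cdot\rangle$ for their expectations. The full gradient of $H_k$ is the
mean of $(X;-\phi(X))$, and its Hessian is $\beta$ times the covariance matrix of this
vector. Hence
\begin{equation}\label{deficit}
D_k=\frac\beta2\left\langle\|X-X'\|^2-(\phi(X)-\phi(X'))^2\right\rangle\ge0 .
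\end{equation}
When finite convex functions converge pointwise, their gradients converge at every
point where the limit is differentiable \cite[Theorem 24.5]{R}. This gives the last
claim.
\end{proof}

Averaging over $v$ turns this into an ordinary differential inequality.

\begin{lemma}\label{ode}
The derivative $h_i'$ is locally Lipschitz on $T_i$, and almost everywhere there
\[
0\le h_1''\le m_1,\qquad 0\le h_2''\le\frac{n-1}{1-t^2}\,m_2 .
\]
Consequently $m_i/g_i$ is nondecreasing on $T_i\cap[0,\infty)$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $E_1\Delta H_k=E_1\,v^T\nabla H_k$. So for $a<b$,
\[
\int_a^bE_1D_k\,dt=\int_a^bE_1\,v^T\nabla H_k\,dt
-E_1\partial_tH_k(v,b)+E_1\partial_tH_k(v,a).
\]
By Lemmas \ref{ties} and \ref{wave} and dominated convergence,
\begin{equation}\label{gauss}
\int_a^bm_1\,dt-\bigl(h_1'(b)-h_1'(a)\bigr)=\lim_k\int_a^bE_1D_k\,dt\ge0 .
\end{equation}
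Since $h_1'$ is nondecreasing and $m_1$ is continuous, this proves the claims about $h_1$.

For $i=2$ and $r>0$, let $Q(r,t):=E_2H(rv,t)$. Averaging over rotations commutes with
the Laplacian. So the spherical means of each $H_k$ satisfy the inequality below, and
their limit $Q$ satisfies it in the sense of distributions:
\[
\partial_t^2Q\le\partial_r^2Q+\frac{n-1}{r}\,\partial_rQ .
\]
Since $H$ is positively homogeneous in $(v,t)$, we have $Q(r,t)=rh_2(s)$ with $s:=t/r$.
The change of variables from $(r,t)$ to $(r,s)$ is a diffeomorphism, and the chain
rule gives
\[
\partial_t^2Q=h_2''(s)/r,\qquad\partial_rQ=h_2(s)-sh_2'(s),\qquad
\partial_r^2Q=s^2h_2''(s)/r .
\]
Thus, as measures on $\R$,
\begin{equation}\label{sphere}
(1-s^2)\,h_2''\le(n-1)(h_2-sh_2').
\end{equation}
The measure $h_2''$ is nonnegative, so on $(-1,1)$ it has a locally bounded density
obeying the stated bound.

In both cases we have shown that $th_i''\le-(g_i'/g_i)\,m_i$ for almost all $t\ge0$ in
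$T_i$. The function $m_i$ is locally Lipschitz with $m_i'=-th_i''$, and therefore
$(m_i/g_i)'\ge0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For every $C$, every penalty, $i=1,2$, and every $t\ge0$ in $T_i$,
\[
\frac{1-\cos\alpha}{2}\le\frac{E_i\los_t(v,w)}{E_i\ran(w)}
\le\frac{1-g_i(t)\cos\alpha}{2}.
\]
In particular, $E_i\price_t(v)/E_i\ran(v)\le(1-g_i(t))/2$. The upper bounds are attained
in the model case, and the lower bound when $C$ is the unit sphere and $\phi(x)=\|x\|$.
\end{theorem}

\begin{proof}
By (\ref{basic}) and Lemma \ref{ties}, $E_i\los_t(v,w)=W_i-m_i(t)\cos\alpha$. Clearly
$m_i(t)\le W_i=m_i(0)$, with equality if $\phi$ is constant on $C$. Lemma \ref{ode} gives
\begin{equation}\label{key}
m_i(t)\ge g_i(t)\,W_i .
\end{equation}
This proves both bounds, and $\alpha=0$ gives the statement about the price.

In the model case, $m_i(t)=E_i(v_1;\,v_1>t)$. The density of $v_1$ at $s$ is
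proportional to $\exp(-s^2/2)$ for $i=1$, and to $(1-s^2)^{(n-3)/2}$ for $i=2$. Hence
$m_i$ is proportional to $g_i$, and (\ref{key}) is an equality.
\end{proof}

For Gaussian objectives, the model case is essentially the only extremal example.

\begin{proposition}\label{equal}
Let $i=1$ and $t_0>0$. The upper bound in Theorem \ref{main} is attained at $t_0$ if and
only if $C$ lies in a line and $\phi(x)=\phi(x_0)+\|x-x_0\|$ for some $x_0\in C$.
\end{proposition}

\begin{proof}
Translating $C$ together with $\phi$, or adding a constant to $\phi$, changes neither
the loss nor $D_k$. If $C$ and $\phi$ are as described, we may thus assume, after a
rotation, that $x_0=0$, $\phi(x)=\|x\|$, and the extreme points of $C$ are $-ae_1$ and
$be_1$ with $a,b\ge0$. The solution is $be_1$ if $v_1>t$, $-ae_1$ if $v_1<-t$, and $0$ if
$|v_1|<t$. So (\ref{key}) is an equality.

Conversely, suppose that (\ref{key}) is an equality at $t_0$. Then $m_1/g_1$ is constant
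on $[0,t_0]$, so $h_1''=m_1$ there. By (\ref{gauss}), $D_k\to0$ locally in $L^1$ for
$0<t<t_0$. Hence $\partial_t^2H=\Delta H$ as distributions on this slab and, by
homogeneity, for all $t>0$. The $D_k$ are nonnegative and tend to zero as distributions,
so they tend to zero locally in $L^1$ for all $t>0$.

We first identify $\phi$. For $s>0$, (\ref{sphere}) is now an equality. Its left side is
nonpositive for $s>1$. Its right side is $(n-1)\partial_rQ$, which is nonnegative because
$E_2H(rv,t)$ is an even convex function of $r$. So $\partial_rQ=0$ for $0<r<t$.
It follows that $H(v,1)+H(-v,1)=2H(0,1)$ on $B^n$, so the convex function $H(\cdot,1)$
is affine there. A minimizer $x_0$ of $\phi$ is a subgradient at $v=0$, and hence
\[
v^Tx-\phi(x)\le v^Tx_0-\phi(x_0)\qquad\text{for all }v\in B^n,\ x\in C .
\]
Thus $\phi(x)\ge\phi(x_0)+\|x-x_0\|$, and equality holds since $\phi$ is a penalty. From
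now on we take $x_0=0$ and $\phi(x)=\|x\|$.

Next we show that the direction of the solution is locally constant on the open set
$O:=\{(v,t):t>0,\ H(v,t)>0\}$. In the notation of Lemma \ref{wave}, and for large $k$, let
\[
\rho_k:=\langle\|X\|\rangle=-\partial_tH_k,\qquad\theta_k:=\langle X\rangle/\rho_k,
\qquad R:=\max_{x\in C}\|x\| .
\]
Then (\ref{deficit}) reads $D_k=\beta\rho_k^2(1-\|\theta_k\|^2)$. The vector
$Y:=X-\|X\|\theta_k$ satisfies
\[
\langle\|Y\|^2\rangle\le R\left\langle(1+\|\theta_k\|^2)\|X\|-2\theta_k^TX\right\rangle
=\frac{RD_k}{\beta\rho_k}.
\]
Each partial derivative of $\theta_k$ equals $(\beta/\rho_k)\Cov(Y,\ell)$, where $\ell$ is
the corresponding component of $(X;-\|X\|)$. Since $\beta\Var\ell\le\Delta H_k$, its norm
is at most
\begin{equation}\label{dir}
\rho_k^{-3/2}\,(R\,D_k\,\Delta H_k)^{1/2}.
\end{equation}
By convexity in $t$, and because $H(v,t')=0$ for $t'\ge\|v\|$,
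\[
\rho_k\ge\frac{H_k(v,t)-H_k(v,t+\|v\|+1)}{\|v\|+1}\longrightarrow\frac{H(v,t)}{\|v\|+1}
\]
locally uniformly on $O$. So $\rho_k$ is eventually bounded away from zero on each compact
subset of $O$. Also, $\Delta H_k\ge0$ is locally bounded in $L^1$, by the divergence theorem
and the bound on $\nabla H_k$. By the Cauchy--Schwarz inequality, (\ref{dir}) tends to zero
locally in $L^1(O)$. As $\theta_k\to x(v,t)/\|x(v,t)\|$ boundedly and almost everywhere on
$O$, this limit is almost everywhere constant on each component of $O$.

Finally, $O$ is the union of the convex sets $O_x:=\{(v,t):0<t<v^Tx/\|x\|\}$ over nonzero
$x\in C$. Two of these sets meet unless the corresponding points have opposite directions.
If $C$ did not lie in a line, $O$ would therefore be connected. Then a single unit vector
$\theta$ would satisfy $v^T\theta\ge t$ throughout $O$. Taking $v=x/\|x\|$ and letting
$t\uparrow1$ would give $x/\|x\|=\theta$ for every nonzero $x\in C$, a contradiction.
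\end{proof}

We turn to what the decision maker gets for her money.

\begin{theorem}\label{gainthm}
For every $C$, every penalty, $i=1,2$, and every $t\ge0$ in $T_i$,
\[
\frac{E_i\gain_t(v)}{E_i\ran(v)}\le\frac t2\int_0^t\frac{1-g_i(s)}{s^2}\,ds ,
\]
with equality in the model case. For $i=1$ the right-hand side is at most $t^2/4$.
\end{theorem}

\begin{proof}
We have $W_i-m_i(s)=\int_0^srh_i''(r)\,dr$. By Lemma \ref{ties} and Fubini's theorem,
\begin{align*}
E_i\gain_t(v)&=h_i(t)-h_i(0)-th_i'(0)\\
&=\int_0^t(t-r)h_i''(r)\,dr=t\int_0^t\frac{W_i-m_i(s)}{s^2}\,ds .
\end{align*}
Now apply (\ref{key}), and note that $1-g_1(s)\le s^2/2$.
\end{proof}

By duality, this limits every decision rule, whether or not it comes from a penalty.
Let $\Phi$ be the standard Gaussian distribution function, and let
$I:=\Phi'\circ\Phi^{-1}$, with $I(1):=0$, be the Gaussian isoperimetric function.

\begin{corollary}\label{frontier}
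Let $v$ be standard Gaussian and let $\hat x$ be a random point of $C$, with any joint
distribution. Let $V:=\sqrt{2\pi}\,W_1$, and let
\[
\delta:=\sup\{E\phi(x(v,0))-E\phi(\hat x):\phi\text{ a penalty}\}
\]
be the Kantorovich distance between the distributions of the nominal solution and of
$\hat x$. Then $\delta\le V/2$ and
\[
E\,v^T\hat x\le V\,I\!\left(\frac12+\frac\delta V\right).
\]
Equality holds in the model case with $\hat x=x(v,t)$, for every $t\ge0$.
\end{corollary}

\begin{proof}
In the model case, $V=1$ and $h_1(t)-th_1'(0)=\Phi'(t)+t(\Phi(t)-1/2)$. By Theorem
\ref{gainthm}, in general $h_1(t)-th_1'(0)$ is at most $V$ times this. Also
$E\,v^T\hat x\le h_1(t)+tE\phi(\hat x)$ for every penalty. Optimizing over $\phi$, we obtain
\[
E\,v^T\hat x\le V\Phi'(t)+t\bigl(V(\Phi(t)-1/2)-\delta\bigr)\qquad\text{for all }t\ge0 .
\]
Letting $t\to\infty$ shows that $\delta\le V/2$, and settles the case $\delta=V/2$.
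Otherwise choose $t$ with $\Phi(t)=1/2+\delta/V$. In the model case, $\hat x=x(v,t)$ has
$\delta=\Phi(t)-1/2$ and $E\,v^T\hat x=\Phi'(t)$.
\end{proof}

The largest value of $E\,v^T\hat x$ for a given distribution of $\hat x$ is known as
Fernique's functional \cite{vH}, and computing it is a quadratic optimal transport problem.
The corollary gives the exact worst-case modulus of concavity of this functional at its
maximizer. Carlier, Delalande and M\'erigot \cite{CDM} prove strong convexity estimates
of this general kind for compactly supported sources, with other exponents and with
constants depending on the dimension.

\section{Other Distributions}

Is the quadratic price a feature of the Gaussian distribution? In this section the
components of $v$ are independent, with a common symmetric density $p$ having a finite
first moment. We assume that $p$ is positive and continuous on an open interval $J$,
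possibly $\R$, and zero elsewhere.

\begin{definition}
Let $K(p)$ be the supremum of
\[
\frac{E\price_t(v)}{t^2\,E\ran(v)}
\]
over all $n$, all $C$, all penalties, and all $t>0$. Let $K_{\rm ball}(p)$ be the same
supremum restricted to polytopes $C$ and $\phi(x)=\|x\|$.
\end{definition}

The answer involves the Stein kernel \cite{St} of $p$,
\[
\tau(y):=\frac1{p(y)}\int_y^\infty zp(z)\,dz,\qquad y\in J,
\]
which is positive, even and continuous. Let $\tau_0:=\inf_J\tau$, and read $1/0$ as $\infty$.

\begin{theorem}\label{stein}
We have
\[
K(p)=\frac1{4\tau_0}\qquad\text{and}\qquad\frac{K(p)}4\le K_{\rm ball}(p)\le K(p).
\]
\end{theorem}

\begin{proof}
By symmetry, $E\ran(v)=2W$, where $W:=E\max(v)$.

First we prove the upper bound, assuming $\tau_0>0$. The function $\tau p$ has derivative
$-yp(y)$ and vanishes at the ends of $J$. Integrating by parts in each coordinate, and using
$\partial_j^2H_k\ge0$, we find
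\[
\tau_0\,E\,\partial_t^2H_k\le\tau_0\,E\,\Delta H_k\le E\sum_j\tau(v_j)\,\partial_j^2H_k
=E\,v^T\nabla H_k\le W .
\]
The proof of Lemma \ref{ties} for $i=1$ applies to any integrable $v$ with a density. So, as
in (\ref{gauss}), the derivative of $h(t):=EH(v,t)$ is Lipschitz with constant $W/\tau_0$.
Therefore $E\price_t(v)=\int_0^tsh''(s)\,ds\le t^2W/(2\tau_0)$.

For the lower bounds, fix a positive $y\in J$ and let $q:=P(v_1>y)\in(0,1/2)$. Then
\begin{equation}\label{taup}
\tau(y)p(y)=qy+E(v_1-y)_+ .
\end{equation}
We take $n=N+M$, and use the last $M$ coordinates to build an almost riskless option of
value $y$. Let $c:=y/(M\,E|v_1|)$ and $Z:=\{-c,c\}^M$. The maximum over $Z$ of the last part
of the objective is $y_M:=c\sum_{j=N+1}^{N+M}|v_j|$. Drawing all the $v_j$ from one infinite
sequence, we have $y_M\to y$ almost surely and in $L^1$ as $M\to\infty$. The points of $Z$
have norm $c\sqrt M\to0$.

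To bound $K(p)$, fix an integer $L\ge2$ and let
\[
C:=\{(x;(L-\one^Tx)z):x\in\{0,1\}^N,\ \one^Tx\le L,\ z\in Z\}.
\]
Let $\phi$ be $1$ if $\one^Tx$ is odd and $0$ otherwise. This is a penalty, since points with
different $x$ are at distance at least one. For a given $x$, the best nominal value is
$Ly_M+\sum_{j\le N}(v_j-y_M)x_j$. Hence
\[
\limsup_{M\to\infty}W\le Ly+N\,E(v_1-y)_+ .
\]
For $j\le N$, let $A_j$ be the event that $0<|v_j-y|<t$, that $|v_l-y|>t$ for all other
$l\le N$, and that the number of $l\le N$ with $v_l>y$ is odd and less than $L$. These events
are disjoint. On $A_j$, the same conditions hold with $y_M$ in place of $y$ once $M$ is large.
The nominal solution then selects the indices with $v_l>y_M$, and incurs the penalty $t$.
Changing $x_j$ is feasible, avoids the penalty, and costs $|v_j-y_M|<t$. So every penalized
solution has $\one^Tx$ even, and the price is at least $|v_j-y_M|$. By Fatou's lemma,
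\[
\liminf_{M\to\infty}E\price_t(v)\ge\sum_{j\le N}E(|v_j-y|;\,A_j).
\]
Given the other coordinates, exactly one of the intervals $(y-t,y)$ and $(y,y+t)$ for $v_j$
makes the count odd. So as $t\downarrow0$, the last sum is at least
$N(t^2/2)\,p(y)\,(P(B\le L-2)-o(1))$, where $B$ is binomial with parameters $N-1$ and $q$.
Consequently
\[
K(p)\ge\frac{N\,p(y)\,P(B\le L-2)}{4\,(Ly+N\,E(v_1-y)_+)} .
\]
Take $L:=\lceil qN+N^{2/3}\rceil$ and let $N\to\infty$. By (\ref{taup}), $K(p)\ge1/(4\tau(y))$.

To bound $K_{\rm ball}(p)$, let $N:=\lceil1/q\rceil$, and let $C$ be the convex hull of the
points $(e_j;0)$, $j\le N$, and $(0;z)$, $z\in Z$. Then $\max(v)=\max\{y_M,v_1,\dots,v_N\}$, so
\[
\limsup_{M\to\infty}W\le y+N\,E(v_1-y)_+\le N\tau(y)p(y).
\]
Suppose that $y<v_j<y+t$ and that $v_l<y$ for all other $l\le N$. For large $M$, a point
$(x;z')\in C$ has nominal value at most $y_M+(v_j-y_M)\|x\|$, and hence robust value at most
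$y_M-(t-v_j+y_M)\|x\|$. Some point $(0;z)$ has robust value $y_M-tc\sqrt M$. So the robust
solutions have $\|x\|\to0$ as $M\to\infty$, and the lower limit of the price is at least
$v_j-y$. Fatou's lemma now gives
\[
\liminf_{M\to\infty}E\price_t(v)\ge N(1-q)^{N-1}\int_0^ts\,p(y+s)\,ds .
\]
Since $(1-q)^{N-1}\ge(1-q)^{1/q}\ge1/4$, letting $t\downarrow0$ yields
$K_{\rm ball}(p)\ge1/(16\tau(y))$. Taking the supremum over $y$ completes the proof.
\end{proof}

\begin{corollary}
If $p$ has variance $\sigma^2<\infty$, then $K(p)\ge1/(4\sigma^2)$, with equality exactly
when $p$ is Gaussian. If $J$ is bounded, then $K(p)=K_{\rm ball}(p)=\infty$.
\end{corollary}

\begin{proof}
If $\tau_0>0$, then $(\log\tau p)'=-y/\tau\ge-y/\tau_0$ for $y>0$, so $\tau p$ cannot tend to
zero at a finite point. This proves the second claim. By Fubini's theorem,
$E\tau(v_1)=\sigma^2$. So $\tau_0\le\sigma^2$, with equality exactly when $\tau\equiv\sigma^2$.
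This happens if and only if $J=\R$ and $(\log p)'=-y/\sigma^2$.
\end{proof}

For example, the density $p(y)=\exp(-|y|)/2$ has $\tau(y)=1+|y|$ and variance $2$. Its
constant is exactly twice that of a Gaussian with the same variance. For uniformly
distributed coefficients, no quadratic bound holds over all polytopes, even when the
uncertainty set is a ball.

\section{Discussion and applications}

Like the result of \cite{GT}, ours concern ratios of expectations. They describe the worst
region, and a particular region may do much better. For instance, under Distribution 1,
Proposition \ref{worst} gives the smaller bound on the price once $tD<(1-g_1(t))W_1$.

The penalty may be random if it is independent of $(v,w)$, since we can condition on it. It
may not depend on $v$. On the segment of the model case, the penalty
$\phi(x)={\rm sign}(v_1)\,x_1$ causes mistakes on both sides of $v_1=0$, and the expected price
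is exactly twice our bound. We have not determined the worst case for such adaptive
penalties, nor the exact value of $K_{\rm ball}(p)$ for non-Gaussian $p$.

Our first application is to the choice of an uncertainty set. Under Distribution 1 and given
$v$, the true value $w^Tx$ is Gaussian with mean $v^Tx\cos\alpha$ and standard deviation
$\|x\|\sin\alpha$. A decision maker who maximizes the value she can guarantee with probability
$\Phi(\Omega)$, where $\Omega\ge0$, thus uses a ball of radius $t=\Omega\tan\alpha$. Over all
regions, the largest ratio of her expected loss to the expected range is
\[
\frac{1-\exp(-\Omega^2\tan^2\alpha/2)\cos\alpha}{2}\approx\frac{(1+\Omega^2)\,\alpha^2}{4}.
\]
So for small errors, protection multiplies the loss of \cite{GT} by at most about
$1+\Omega^2$, in any dimension. With $\alpha=5^\circ$ and $\Omega=2$, the ratio rises from
$0.19\%$ to at most $0.95\%$. If she insists instead on a ball that is likely to contain
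$w/\cos\alpha$, she needs $t\approx\sqrt n\tan\alpha$. For fixed $\alpha>0$, the worst ratio
then tends to $1/2$ as $n$ grows, which is what she would get without looking at $v$.

The budgeted sets of \cite{BS} can be treated in the same way. The set of deviations $d$ with
$|d_j|\le\eta$ and $\sum_j|d_j|\le\Gamma\eta$ lies in the ball of radius $\eta\sqrt\Gamma$.
So under Distribution 1, the expected price is at most $(1-\exp(-\Gamma\eta^2/2))/2$ times the
expected range. For a positive integer $\Gamma\le n$, this is attained by the segment from $0$ to
$e_1+\dots+e_\Gamma$, on which the protection term equals $\eta\sqrt\Gamma\,\|x\|$.

Our second application is to regularization. Suppose that $v^Tx-\epsilon\psi(x)$ is maximized
in place of $v^Tx$, where $v$ is standard Gaussian and $\psi$ has Lipschitz constant $\lambda$
on $C$. The results of \cite{FKPS,F} say when the solution over a polytope is likely to be
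unchanged. Theorem \ref{main} also accounts for the instances where it changes: the expected
value of $v^Tx$ is at least $\exp(-\epsilon^2\lambda^2/2)$ times the expected optimal value.
This holds for every $\epsilon$, for nonconvex $\psi$, and for curved regions, where a
regularizer typically moves the solution with probability one.

\end{document}
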